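# On Decidable Questions, What a Logical Inductor Knows Determines What It Believes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many different reasoners satisfy the logical induction criterion of Garrabrant et al. We prove that all of them, over all consistent computably enumerable extensions of Peano Arithmetic (PA), are governed by a single finitely additive prior on days. On any polynomial-time list of sentences, an inductor's current probabilities are, up to vanishing error, the conditional means of its limiting probabilities given what it knows. Conditioning here means moving to the next case of a given kind.

For sentences that PA decides, the limiting probabilities are truth values, so knowledge alone determines belief. On polynomial-time lists of such sentences, two inductors that are asymptotically certain of the same truths on the same days assign asymptotically equal probabilities. Any other two differ on some such list by at least $1/2-o(1)$ infinitely often. We assume no bound on the time needed to settle a sentence, and no communication between the inductors.

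We also characterize trust between different inductors. On decidable questions, one inductor trusts another exactly when it expects the other to know whatever it knows itself, even if the other uses stronger axioms. Finally, we determine which rational beliefs about a finite set of outcomes can be held, asymptotically, by inductors that each respond to one event. They are exactly those generated by a random ordering of the outcomes, so our form of conditioning cannot be replaced by Bayes' rule.

## 1 Introduction

Suppose that two laboratories each build a machine for guessing the results of computations that are far too long to run. One machine reasons from arithmetic and the other from set theory. They search for proofs in different orders, favor different heuristics, and never communicate. Each morning both are asked about a new program. If one keeps answering 30% and the other 40%, what could account for the difference?

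One explanation is that one machine has worked out something that the other has not. Another is that they know the same things and weigh them differently. Bayesian probability theory allows both, because it leaves the prior free. Ruling out the second takes an extra postulate, the common prior assumption of Harsanyi (1967–68).

Garrabrant et al. (2016a, 2016b) gave a theory of such machines. A *logical inductor* posts daily prices for sentences, and no polynomial-time trader can win unboundedly from it at bounded risk. This criterion looks at least as permissive as Bayesian coherence. It tests one reasoner at a time, and the algorithm that meets it involves many arbitrary choices. It is therefore unclear whether an inductor's probabilities measure anything beyond those choices. It is also unclear why an inductor should trust a successor built differently from itself, which is the problem of Vingean reflection (Fallenstein and Soares 2015).

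We show that, asymptotically and on decidable questions, the criterion rules out the second explanation. Call a sentence *decidable* if PA proves or refutes it, however long that takes. The following results concern inductors over consistent computably enumerable extensions of PA, and their day-$n$ prices on lists of sentences printed in time polynomial in $n$.

- **Representation.** One prior, the same for every inductor, recovers an inductor's prices from its knowledge and its limiting probabilities, up to vanishing error (Theorem 3.1).
- **Uniqueness.** Inductors with the same knowledge agree asymptotically on decidable lists. Inductors with different knowledge are at distance at least $1/2$ on some decidable list (Theorem 4.1).
- **Trust.** On decidable lists, $P$ defers to $Q$ if and only if $P$ expects $Q$ to know what $P$ knows. This is also equivalent to $P$ being willing to hand $Q$ its decisions about computable payoffs (Theorem 4.2).
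- **Disagreement.** When each inductor responds to one event in a finite space, the possible rational limiting responses are exactly those given by random orderings (Theorem 4.4). This yields a sharp agreement theorem (Corollary 4.5).

The errors in these statements tend to zero along all days, with no exceptional set of small density. The main difficulty is that a trader operates in only one market. It may be unable to compute the other market's current prices, and the days on which the markets disagree may be extremely rare. Our proofs coordinate traders in separate markets so that they bet on nearly the same cases and close their positions together.

### 1.1 Related work

Garrabrant et al. (2016b) prove affine coherence, introspection, unbiasedness under sufficiently timely feedback, and self-trust. Each concerns a single inductor. Our Lemma 3 and one direction of Lemma 4 are versions of the first two for lists. Like them, we use proportional betting (Kelly 1956) to turn an average profit into exploitation. Trust between different inductors has been discussed informally by Sam Eisenstat and Abram Demski. We know of no published characterization of it.

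The closest precedent for uniqueness is Dawid (1985), who shows that computably calibrated computable forecasters agree asymptotically. Vovk (2009) proves related results by betting. In those settings each outcome arrives before the next forecast, and the tests may use both forecasts. Collina et al. (2024) obtain agreement on most days from calibration, for parties who converse and receive daily feedback. Here feedback can be delayed arbitrarily or never arrive, and a test sees one market.

Obtaining a common prior from the absence of agreeable bets by a separation argument follows Morris (1994) and Samet (1998). Our agreement bound descends from Aumann (1976), Monderer and Samet (1989), and Neeman (1996). Conditioning by moving to the first suitable case is a form of imaging (Lewis 1976), and resembles the model of conditionals in van Fraassen (1976). Random orderings were studied by Block and Marschak (1960) and characterized by Falmagne (1978). Lemma 5 hides information in a random scale, as in the two-envelope puzzle (Nalebuff 1989).

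## 2 Setup

### 2.1 Logical inductors

Every theory $\Gamma$ is consistent and computably enumerable, and contains PA in a possibly larger language. We do not assume soundness. All such theories agree on the truth value $[\phi]\in\{0,1\}$ of a decidable sentence $\phi$. We also use brackets for other indicators.

A *market* $P$ computably assigns a rational price $P_n(\phi)\in[0,1]$ to each sentence on each day $n\ge1$. A *world* is any assignment of truth values to sentences. A *deductive process* for $\Gamma$ is a decreasing sequence of sets of worlds $D_n$ with three properties:

- Every completion of $\Gamma$ lies in every $D_n$.
- It is decidable, given $n$, whether a finite partial assignment extends to a member of $D_n$.
- Every finite partial assignment inconsistent with $\Gamma$ is eventually excluded.

A sentence is *settled* on day $n$ if all worlds in $D_n$ agree on it.

A *feature* for day $n$ is a circuit built from rationals and prices of days $\le n$, using $+$, $\times$, $\max$ and $1/\max(1,\cdot)$, as in Garrabrant et al. (2016b). For rationals $\alpha<\beta$, features can apply the function

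$$\operatorname{ramp}_\alpha^\beta(x)=\min\Big(1,\max\Big(0,\frac{x-\alpha}{\beta-\alpha}\Big)\Big).$$

A *strategy* for day $n$ is a finite linear combination of sentences with such features as coefficients. Features are always evaluated at the market's actual prices. A *trader* prints a strategy $t_n$ for each day $n$ in time polynomial in $n$. Its *worth* on day $n$ in a world $W\in D_n$ is $\sum_{i\le n}t_i\cdot(W-P_i)$.

**Definition 2.1 (Logical inductor).** *A trader **exploits** $P$ if its worth, over all $n$ and all $W\in D_n$, is bounded below and unbounded above. A **logical inductor** is a market that no trader exploits.*

Different inductors may have different theories and deductive processes. We use two published results.

**Fact A** (Garrabrant et al. 2016a, Theorems 4.1 and 4.2). *The limits $P_\infty(\phi)=\lim_nP_n(\phi)$ exist and come from a probability measure on the completions of $\Gamma$.*

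**Fact B** (Garrabrant et al. 2016b, Section 5). *The logical induction algorithm produces a market that no member of its enumeration of traders exploits. It computes $P_n$ from the deductive process up to day $n$ and the strategies of the first $n$ traders up to day $n$.*

The proof of Fact B uses only that the enumerated strategies are uniformly computable. We may therefore add traders that do not run in polynomial time, and will do so in Section 6.3.

### 2.2 Agendas

We allow many questions per day. An *index set* consists of a finite list $I_n$ of *cases* for each day $n$, printable in time polynomial in $n$. Cases are ordered first by day and then by position in the list. In a formula involving a case $c$, the letter $n$ denotes its day.

An *array* is a family $x=(x_c)$ indexed by cases. Arrays in the same formula share an index set, and operations act casewise. Limits are taken along the ordered cases, and convergence along a finite set holds vacuously. We write $x\approx y$ for $x_c-y_c\to0$, and $x\gtrsim y$ for $\liminf(x_c-y_c)\ge0$. An array is *efficient* if its entries can be printed in time polynomial in $n$.

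**Definition 2.2 (Agendas, quantities and portfolios).** *An **agenda** is an efficient array of sentences. It is **decidable** if all its entries are. A **quantity** is a computable array of rationals in $[0,1]$, with no restriction on running time. A **portfolio** is an efficient array of affine combinations of sentences, whose coefficients are day-$n$ features with uniformly bounded $\ell_1$ norm.*

For an agenda $\phi$, write $P(\phi)$ for the quantity $(P_n(\phi_c))_c$ and $P_\infty(\phi)$ for the array $(P_\infty(\phi_c))_c$. Both notations extend affinely to portfolios, with the coefficients held at their day-$n$ values.

Given a program for a quantity $x$, the sentence "$x_c>q$" is decidable for each rational $q$, and can be written without running the program. As in the original theory, expectations are defined through these sentences:

$$E^P(x)_c=\frac1n\sum_{l=0}^{n-1}P_n(\text{“}x_c>l/n\text{”}),\qquad E^P(x;\phi)_c=\frac1n\sum_{l=0}^{n-1}P_n(\text{“}x_c>l/n\text{”}\wedge\phi_c).$$

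These are prices of portfolios. By Fact A, the limiting values of those portfolios are within $1/n$ of $x_c$ and $x_cP_\infty(\phi_c)$ respectively.

### 2.3 Knowledge

**Definition 2.3 (Knowledge).** *The **knowledge** $K(P)$ of an inductor is the set of pairs $(\phi,S)$ such that $\phi$ is a decidable agenda, $S$ is a set of cases at which $\phi$ is true, and $P(\phi)\to1$ along $S$.*

For example, let $\phi$ list each day the ten possible values of some remote digit of $\pi$, and let $S$ select the right ones. Then $(\phi,S)\in K(P)$ says that $P$ learns to call these digits. Knowledge records only where prices approach certainty.

**Definition 2.4 (Known quantity).** *Let $x$ be a quantity and $r=r(n)$ a polynomial with positive integer values. The **threshold agenda** of $x$ at resolution $r$ is*

$$\theta_{c,l}=\text{“}x_c>l/r\text{”}\qquad(0\le l<r).$$

*The case $(c,l)$ is **clear** if $|x_c-l/r|\ge1/r$. We say that $P$ **knows** $x$ if, for every $r$, $P(\theta)-[\theta]\to0$ along the clear cases.*

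Lemma 4 shows that this does not depend on the program chosen for $x$. An inductor knows a set of days if it knows its indicator.

## 3 The universal prior

The prior is a distribution for a starting day $N$. To condition on a class of cases, we go to the first member of the class from day $N$ on. Traders cannot make sharp distinctions, so we allow fractional membership.

**Definition 3.1 (Mean).** *A **mean** is a linear functional $F\mapsto\langle F\rangle$ on bounded real functions of $N$ such that $\liminf F\le\langle F\rangle\le\limsup F$.*

A mean is integration against a finitely additive probability that vanishes on finite sets of days.

**Definition 3.2 (Reference class).** *A **class** is an array $a$ with entries in $[0,1]$ and $\sum_ca_c=\infty$. Its **first unit from day $N$** is the array $a^N$ that vanishes before day $N$ and thereafter satisfies*

$$a^N_c=\min\Big(a_c,\ 1-\sum_{c'<c}a^N_{c'}\Big).$$

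*Given a mean, the **conditional mean** of a bounded array $x$ on $a$ is*

$$\mu(x\mid a)=\Big\langle\sum_ca^N_cx_c\Big\rangle.$$

This is defined however sparse the class may be.

**Theorem 3.1 (Universal prior).** *There is a single mean such that the following hold for every logical inductor $P$ and every agenda $\phi$.*

1. *$P$ knows $P(\phi)$. For every class $a$ and quantity $w$ that $P$ knows,*
$$\mu\big(w\,P(\phi)\mid a\big)=\mu\big(w\,P_\infty(\phi)\mid a\big).$$
2. *If $P$ knows $y$, and $\mu(y\mid a)=\mu(P_\infty(\phi)\mid a)$ for every class $a$ that $P$ knows, then $y\approx P(\phi)$.*

*Proof.* See Section 5. □

The two parts parallel the defining property and the uniqueness of a conditional expectation. On a decidable agenda, $P_\infty(\phi)=[\phi]$. The inductor's prices are then, up to $\approx$, the only estimate it knows that is unbiased for the truth on every class it knows. The standard of unbiasedness is the same for all inductors.

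Taking $a=1$ gives a finitely additive common prior in the usual sense. That prior says nothing about its null sets, and the other classes are needed to determine prices on rare days.

## 4 Consequences for pairs and families of inductors

Let $P$ and $Q$ be logical inductors. For an agenda $\phi$ in their common language, write

$$\Delta(\phi)=\limsup|P_\infty(\phi)-Q_\infty(\phi)|.$$

This is zero whenever $\phi$ is decidable.

### 4.1 Uniqueness

**Theorem 4.1 (Knowledge determines belief).** *The following are equivalent.*

- (a) *$K(P)=K(Q)$.*
- (b) *$P$ and $Q$ know the same quantities.*
- (c) *$P(\phi)\approx Q(\phi)$ for every decidable agenda $\phi$.*
- (d) *$\limsup|P(\phi)-Q(\phi)|<1/2$ for every decidable agenda $\phi$.*

*When they hold, $\limsup|P(\phi)-Q(\phi)|\le\Delta(\phi)$ for every agenda in the common language.*

*Proof.* See Section 6.1. □

Thus two inductors in the same language agree asymptotically on all agendas if and only if they have the same knowledge and the same limit. On decidable agendas, the axioms and the design of the market matter only through knowledge.

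Knowledge includes facts about prices, so under (a) each inductor knows what the other believes. Two Bayesians with different priors can be in that position and disagree forever. Two logical inductors cannot, on decidable agendas.

Condition (d) shows that small persistent disagreements never occur alone. If the machines of the introduction keep answering 30% and 40%, then on some other decidable agenda they differ by at least $1/2-o(1)$ infinitely often.

### 4.2 Trust

A *decision problem* is a fixed finite list of quantities $u^1,\dots,u^k$, read as the payoffs of $k$ options. We let $Q$ choose option $i$ with probability

$$s^i=\frac{h^i}{\sum_jh^j},\qquad h^i=\operatorname{ramp}_{-1/n}^{0}\Big(E^Q(u^i)-\max_jE^Q(u^j)\Big).$$

This is expected payoff maximization with near ties smoothed. The denominator is at least 1, so the $s^i$ are features of $Q$.

**Theorem 4.2 (Trust).** *The following are equivalent.*

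- (a) *For every $(\psi,S)\in K(P)$, we have $E^P(Q(\psi))\to1$ along $S$.*
- (b) *$P(\phi)\approx E^P(Q(\phi))$ for every decidable agenda $\phi$.*
- (c) *For every agenda $\phi$ in the common language and every quantity $w$ that $Q$ knows,*
$$\limsup\big|E^P(w;\phi)-E^P(w\,Q(\phi))\big|\le\Delta(\phi).$$
- (d) *In every decision problem, $E^P(\sum_is^iu^i)\gtrsim\max_iE^P(u^i)$.*

*When these hold, we say that $P$ **trusts** $Q$.*

*Proof.* See Section 6.2. □

Condition (a) only asks $P$ to expect that $Q$ will share its true certainties. Conditions (b) and (c) have the form of the self-trust theorems of Garrabrant et al. (2016a, Theorems 4.12 and 4.13), with another reasoner in place of the future self. For instance, let $\phi$ be decidable and take $w=\operatorname{ramp}_p^{p+\delta}(Q(\phi))$. Then (c) gives $E^P(w;\phi)\gtrsim p\,E^P(w)$: supposing that $Q$ assigns more than $p$, $P$ assigns at least $p$. Condition (d) says that $P$ values delegation at least as highly as any option it could pick itself.

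**Corollary 4.3 (Trust in successors).** *If $Q$ knows $P(\psi)$ for every decidable agenda $\psi$, then $P$ trusts $Q$. Moreover, for each $P$ there is a computable increasing $f$ such that, for every logical inductor $Q$, the market $(Q_{f(n)})_n$ is a logical inductor that $P$ trusts.*

*Proof.* See Section 6.2. □

So an inductor over PA trusts a sufficiently accelerated inductor over ZFC, if ZFC is consistent. It needs no proof of that consistency, and no proof that the successor is a logical inductor.

The term $\Delta(\phi)$ cannot be dropped. If the agenda repeats one sentence, then Lemma 3 gives $E^P(Q(\phi))\to Q_\infty(\phi)$, whereas $P(\phi)\to P_\infty(\phi)$.

### 4.3 Inductors that know different things

Let $\Omega$ be a finite set. A *labeling* is a computable sequence $\omega_n\in\Omega\cup\{*\}$ in which every element of $\Omega$ occurs infinitely often. Let $p_A$ be a distribution on a nonempty set $A\subseteq\Omega$. We say that $P$ *responds to $A$ with $p_A$* if

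$$P_n(\text{“}\omega_n=o\text{”})-[\omega_n\in A]\,p_A(o)\to0\qquad\text{for every }o\in A.$$

Such an inductor recognizes the days on which $A$ occurs, and on those days its beliefs approach $p_A$.

**Theorem 4.4 (Random orderings).** *Let $\mathcal A$ be a family of nonempty subsets of $\Omega$, with a rational distribution $p_A$ on each $A\in\mathcal A$. The following are equivalent.*

- (a) *There are a labeling and logical inductors $P^A$, for $A\in\mathcal A$, such that $P^A$ responds to $A$ with $p_A$.*
- (b) *There is a random linear ordering of $\Omega$ under which the first element of each $A\in\mathcal A$ has distribution $p_A$.*

*The inductors in (a) can all be taken over PA.*

*Proof.* See Section 6.3. □

When $\mathcal A$ contains all nonempty subsets, Falmagne (1978) shows that (b) is equivalent to the inequalities $\sum_{B\supseteq A}(-1)^{|B\setminus A|}p_B(o)\ge0$ for all $o\in A\subseteq\Omega$. These are therefore the complete laws relating such responses.

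**Corollary 4.5 (Sharp agreement).** *Let $\phi$ be a decidable agenda with one case per day. Let $A$ and $B$ be infinite computable sets of days, with $A$ known to $P$ and $B$ known to $Q$. Suppose that*

- *along $A$, we have $P_n(\text{“}n\in B\text{”})\gtrsim p$ and $P_n(\phi_n)\gtrsim\alpha$;*
- *along $B$, we have $Q_n(\text{“}n\in A\text{”})\gtrsim p$ and $\beta\gtrsim Q_n(\phi_n)$.*

*Then $\alpha-\beta\le2(1-p)$. Equality is attained for every rational $p\in[1/2,1]$.*

*Proof.* See Section 6.3. □

At $p=1$ this is an analogue of Aumann's theorem. For Bayesians who condition one prior on $A$ and on $B$, the posteriors are at total variation distance $1-\min(\Pr(A\mid B),\Pr(B\mid A))\le1-p$. Inductors can disagree by twice as much. Hence the conditional means of Theorem 3.1 cannot in general be made to obey Bayes' rule.

## 5 Construction

We now construct the mean and prove Theorem 3.1.

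### 5.1 Proof sketch

Imagine a firm with one employee in each of finitely many markets. The firm has a scheme of bounded size that can be launched on any day $N$. Suppose that, valued at limiting prices, every late launch earns a fixed amount in total. We show that some employee can then exploit their own market. Since this is impossible, a separation argument gives a distribution on $N$ under which every scheme in every market breaks even.

The obstacle is cashing out. Limiting prices need not be computable, and the employees learn each other's prices only long after the fact. So they sell in small simultaneous installments, and halve the installment size whenever one turns out to have been badly timed. Prices converge, so only finitely many installments are bad, and their total size is small.

### 5.2 Plans

A *plan* in $P$ prints, for each $N\le n$, a day-$n$ strategy $t^N_n$ in time polynomial in $n$. We require a constant $C$ with $\sum_{n\ge N}\|t^N_n\|_1\le C$ for all $N$. Its *gain* is the bounded function

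$$G(N)=\sum_{n\ge N}t^N_n\cdot(P_\infty-P_n).$$

**Lemma 1 (No joint profit).** *If $G^1,\dots,G^k$ are gains of plans in logical inductors $P^1,\dots,P^k$, then $\liminf_N\sum_iG^i(N)\le0$.*

*Proof.* Scale the plans by a common positive rational so that their bounds sum to at most 1. Suppose that $\sum_iG^i(N)>4\varepsilon$ for all $N\ge N_0$, where $\varepsilon\in(0,1/8]$ is rational. Following plan $i$ from day $N$ through day $d$, and then closing the position, earns

$$V^i(N,d)=\sum_{N\le n\le d}t^{i,N}_n\cdot(P^i_d-P^i_n).$$

These numbers are computable rationals, and $\sum_i|V^i(N,d)|\le1$. By Fact A and dominated convergence, $V^i(N,d)\to G^i(N)$ as $d\to\infty$.

**The schedule.** We describe a machine $M$, equipped with a step counter, that prints instructions. An instruction completed at step $d$ is carried out on day $d$. The machine waits $N_0$ steps and then works in rounds.

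A round starts with an instruction to launch the plans. Call its day $N$, and set $\lambda=1$ and $f=0$. While $\lambda>0$, the machine does the following.

1. It prints an instruction to sell the fraction $\delta=\min(\lambda,\varepsilon2^{-f})$, and subtracts $\delta$ from $\lambda$. Call the day of this instruction $d$.
2. It computes every $V^i(N,d)$. If their sum is below $4\varepsilon$, it calls the sale *bad* and increases $f$ by one.

All sufficiently late sales in a round are good. So $f$ stabilizes, and the round ends. The bad sales have total fraction at most $2\varepsilon$.

Let $g^i_j$ be the sum of $\delta V^i(N,d)$ over the sales of round $j$. Then

$$\sum_i|g^i_j|\le1,\qquad\sum_ig^i_j\ge4\varepsilon(1-2\varepsilon)-2\varepsilon\ge\varepsilon.$$

Put $\eta=\varepsilon/2$ and $\Pi^i_J=\prod_{j\le J}(1+\eta g^i_j)$. Before launching round $J+1$, the machine computes the *stakes* $\eta\Pi^i_J$. Every instruction includes the current stakes and the unsold fraction.

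**The traders.** On day $n$, trader $i$ simulates $M$ for $n$ steps. Between rounds it does nothing. During a round launched on day $N$, it submits its stake times

$$\lambda\,t^{i,N}_n-\delta\sum_{N\le m\le n}t^{i,N}_m.$$

Here $\lambda$ is the fraction unsold before today's sale, and $\delta$ is the fraction sold today, or zero if there is no sale. This is a day-$n$ strategy printed in polynomial time.

The effect is that each fraction $\delta$ follows the plan until its sale day $d$, and earns the stake times $\delta V^i(N,d)$. After $J$ rounds the trader holds no shares, and its worth is $\Pi^i_J-1$ in every world. During the next round its worth in any world differs from this by at most the stake $\eta\Pi^i_J$. Its worth is therefore always at least $-1$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_i\log\Pi^i_J\ge J(\eta\varepsilon-\eta^2)=J\varepsilon^2/4.$$

Some $\Pi^i_J$ is thus unbounded in $J$. That trader exploits $P^i$, a contradiction. □

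### 5.3 The mean

Let $\mathcal G$ be the real linear span of the gains of all plans in all logical inductors. Rational multiples of plans are plans, and real combinations of gains are uniform limits of rational ones. Lemma 1, applied to $-G$, therefore gives $\limsup G\ge0$ for every $G\in\mathcal G$.

So the zero functional on $\mathcal G$ is dominated by the sublinear functional $\limsup$. By the Hahn–Banach theorem it extends to a linear functional on all bounded functions with $\langle F\rangle\le\limsup F$. Applying this bound to $-F$ shows that the extension is a mean. We fix it from now on. It satisfies

$$\langle G\rangle=0\quad\text{for the gain of every plan in every logical inductor.}\tag{1}$$

**Lemma 2 (Conditional means).** *Let $a$ and $b$ be classes, and let $z$ be a bounded array.*

1. *$\mu(z\mid a)$ is linear in $z$, and lies between the lower and upper limits of $z$ along $\{c:a_c>0\}$.*
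2. *If $\sum_c|a_c-b_c|<\infty$, then $\mu(z\mid a)=\mu(z\mid b)$.*
3. *If $\limsup z>\Delta$, then some class of the form $\operatorname{ramp}_\alpha^\beta(z)$ gives $z$ a conditional mean greater than $\Delta$.*

*Proof.* For part 1, $\sum_ca^N_cz_c$ is an average over cases with $a_c>0$ and day at least $N$.

For part 2, raising one entry of $a$ by $h$ raises that entry of $a^N$ by at most $h$, and lowers the later entries by at most $h$ in total. Change the entries one at a time on a finite initial segment, and let the segment grow. This gives

$$\sum_c|a^N_c-b^N_c|\le2\sum_{c:\,n\ge N}|a_c-b_c|,$$

which tends to zero with $N$.

For part 3, choose rationals $\Delta<\alpha<\beta<\limsup z$. The ramp equals 1 infinitely often, and is positive only where $z>\alpha$. □

Call a class a *feature class* of $P$ if its entries are the values of an efficient array of features. For such a class, the entries $a^N_c$ are also features printable in polynomial time. If $X$ is a portfolio, buying $a^N_c$ units of $X_c$ at each case is therefore a plan, in which the constant terms of $X$ play no role. By (1),

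$$\mu(P(X)\mid a)=\mu(P_\infty(X)\mid a).\tag{2}$$

**Lemma 3 (Coherence on lists).** *If $X$ is a portfolio and $P_\infty(X)\gtrsim0$, then $P(X)\gtrsim0$.*

*Proof.* Otherwise Lemma 2(3), applied to $-P(X)$, gives a feature class with $\mu(P(X)\mid a)<0$. The right side of (2) is nonnegative by Lemma 2(1). □

In particular, $P(\neg\phi)\approx1-P(\phi)$ and $E^P(1;\phi)\approx P(\phi)$. For decidable agendas, $E^P([\phi])\approx P(\phi)$. Also, $E^P$ asymptotically preserves any fixed rational affine inequality that holds among quantities at all but finitely many cases.

### 5.4 Reading knowledge from prices

The next lemma turns certainty, which comes with no rate, into approximations whose errors are summable.

**Lemma 4 (Reading).** *For a quantity $x$, the following are equivalent.*

- (i) *$P$ knows $x$.*
- (ii) *At every resolution, $\limsup|P(\theta)-[\theta]|<1/2$ along the clear cases of the threshold agenda.*
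- (iii) *For every polynomial $r$, some efficient array of features is within $1/r$ of $x$ at all but finitely many cases.*

*Proof.* Clearly (i) implies (ii).

Assume (ii) and fix $r$. Choose a rational $\gamma<1/2$ that bounds the error at all but finitely many clear cases, and put

$$f_c=\frac1r\sum_{l=0}^{r-1}\operatorname{ramp}_\gamma^{1-\gamma}\big(P_n(\theta_{c,l})\big).\tag{3}$$

For large $n$, each clear term equals $[\theta_{c,l}]$, and at most two terms are not clear. Since $\sum_l[\theta_{c,l}]=\lceil rx_c\rceil$, we get $|f_c-x_c|\le3/r$. As $r$ was arbitrary, (iii) follows.

Assume (iii) and fix $r$. Take features $f$ that are eventually within $1/(4r)$ of $x$, and let

$$b_{c,l}=\operatorname{ramp}_{1/(2r)}^{3/(4r)}(f_c-l/r).$$

Eventually $b$ is positive only where $\theta$ is true, and equals 1 at every clear true case. So the portfolio $b(\theta-1)$ has limiting value zero at all but finitely many cases. By Lemma 3, $P(\theta)\to1$ along the clear true cases. For the false cases, replace $f_c-l/r$ by its negative and use the portfolio $-b\theta$. □

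### 5.5 Proof of Theorem 3.1

Prices are features, so $P$ knows $P(\phi)$ by Lemma 4.

Suppose that $P$ knows the class $a$. Apply Lemma 4(iii) with $r(n)\ge n^2|I_n|$, and clip the features to $[0,1]$. This gives a feature class at finite $\ell_1$ distance from $a$. By Lemma 2(2), **equation (2) holds for every class that $P$ knows**. If $P$ knows $w$, choose features $w'\approx w$ with values in $[0,1]$. Applying (2) to the portfolio $w'\phi$ proves part 1.

For part 2, put $z=y-P(\phi)$. By hypothesis and part 1, $\mu(z\mid a)=0$ for every known class $a$. Fixed ramps are Lipschitz, so Lemma 4(iii) shows that $P$ knows every ramp of $z$ or $-z$. Lemma 2(3) now gives $z\approx0$. □

## 6 Remaining proofs

### 6.1 Uniqueness

*Proof of Theorem 4.1.* Since $P(\neg\theta)\approx1-P(\theta)$, knowing a quantity amounts to two conditions at each resolution. The pair consisting of $\theta$ and its clear true cases must lie in $K(P)$. So must the pair consisting of $\neg\theta$ and the clear cases where $\theta$ is false. Hence (a) implies (b).

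Assume (b), and put $z=P(\phi)-Q(\phi)$. Both inductors know $P(\phi)$ and $Q(\phi)$, and so both know every ramp of $\pm z$. If such a ramp $a$ is a class, Theorem 3.1 gives

$$|\mu(z\mid a)|=\big|\mu(P_\infty(\phi)-Q_\infty(\phi)\mid a)\big|\le\Delta(\phi).$$

By Lemma 2(3), $\limsup|z|\le\Delta(\phi)$. This proves the final assertion, and with it (c).

Condition (c) implies (a) and (d) directly. Finally, assume (d). If one inductor knows $x$, then applying (d) to the threshold agendas shows that the other satisfies Lemma 4(ii). Hence (d) implies (b). □

### 6.2 Trust

*Proof of Theorem 4.2.* The main step is to derive the following from (a). For every feature class $a$ of $P$ and every portfolio $Y$ of $Q$,

$$\mu(Q(Y)\mid a)=\mu(Q_\infty(Y)\mid a).\tag{4}$$

This does not follow directly from (2), because $Q$ need not know $a$. We will have a trader in $Q$ use its own market's prices to guess how much a trader in $P$ is betting.

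Fix a polynomial $r(n)\ge n^2|I_n|$. For $N\le n$ and $0\le l<r$, put

$$\theta_{c,N,l}=\text{“}a^N_c>l/r\text{”}.$$

The quantity $(a^N_c)$, indexed by pairs $(c,N)$, is given exactly by efficient features of $P$. So $P$ knows it. In the sums below, $N$ is fixed and $c$ ranges over cases from day $N$ on. Note that $\sum_c1/r\to0$ as $N\to\infty$.

**The second market is confident where the first one bets.** Define

$$e_{c,N,l}=\frac1r\operatorname{ramp}_{1/r}^{2/r}(a^N_c-l/r).$$

Then $\sum_le_{c,N,l}=\max(0,a^N_c-1/r)$. So $\sum_{c,l}e$ is at most 1, and tends to 1 with $N$.

The cases with $e>0$ are clear and true. Along them $P(\theta)\to1$, and hence $E^P(Q(\theta))\to1$ by (a). Consider the plan in $P$ that buys $e$ units of the portfolio whose price is $E^P(Q(\theta))$. That portfolio has limiting value within $1/n$ of $Q(\theta)$, so (1) gives

$$\Big\langle\sum_{c,l}e\,(1-Q(\theta))\Big\rangle=0.\tag{5}$$

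**The second market supplies a full unit of bets.** Fix a rational $\delta\in(0,1/2)$ and put

$$b_{c,N,l}=\frac1r\operatorname{ramp}_{1-2\delta}^{1-\delta}\big(Q_n(\theta_{c,N,l})\big).$$

For each $N$, let $v_{c,N,l}$ be the result of truncating $b$ at total mass 1, by the recursion of Definition 3.2. These are features of $Q$, printable in polynomial time. Write $v_{c,N}=\sum_lv_{c,N,l}$.

If $Q(\theta)\ge1-\delta$, then $b=1/r\ge e$. Hence in every case $b\ge e-e(1-Q(\theta))/\delta$. It follows that

$$1\ge\sum_cv_{c,N}=\min\Big(1,\sum_{c,l}b\Big)\ge\sum_{c,l}e-\frac1\delta\sum_{c,l}e\,(1-Q(\theta)).$$

By (5), $\langle\sum_cv_{c,N}\rangle=1$.

**Those bets fall on nearly the same cases.** The plan in $Q$ that buys $v_{c,N,l}$ shares of $\theta_{c,N,l}$ pays at least $1-2\delta$ per share. By (1),

$$\Big\langle\sum_{c,l}v\,(1-[\theta])\Big\rangle=\Big\langle\sum_{c,l}v\,(1-Q(\theta))\Big\rangle\le2\delta.$$

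The true threshold sentences contribute at most $a^N_c+1/r$ to $v_{c,N}$. Therefore

$$\Big\langle\sum_c\max(0,v_{c,N}-a^N_c)\Big\rangle\le2\delta.$$

Both arrays have mean total mass 1, so $\langle\sum_c|v_{c,N}-a^N_c|\rangle\le4\delta$.

Finally, the plan in $Q$ that buys $v_{c,N}$ units of $Y_c$ has mean gain zero. The two sides of (4) thus differ by at most $4\delta\sup_c\|Y_c\|_1$. Letting $\delta\to0$ proves (4).

**Equation (4) implies (c).** Put $z=E^P(w;\phi)-E^P(w\,Q(\phi))$, and let $a$ be a feature class of $P$. Apply (2) in $P$. Then apply (4) to $w'\phi$, where $w'\approx w$ is given by features of $Q$. We get

$$\mu(z\mid a)=\mu\big(w(P_\infty(\phi)-Q(\phi))\mid a\big)=\mu\big(w(P_\infty(\phi)-Q_\infty(\phi))\mid a\big).$$

The last term has absolute value at most $\Delta(\phi)$. Ramps of $\pm z$ are efficient features of $P$, so Lemma 2(3) gives (c). Taking $w=1$ gives (b), and (b) immediately gives (a).

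**Equation (4) implies (d).** Let $Y^i$ be the portfolio whose price in $Q$ is $E^Q(u^i)$. Apply (4) to $\sum_is^iY^i$ and to $Y^j$. For every feature class $a$ of $P$,

$$\mu\Big(\sum_is^iu^i\,\Big|\,a\Big)=\mu\Big(\sum_is^iE^Q(u^i)\,\Big|\,a\Big)\ge\mu(E^Q(u^j)\mid a)=\mu(u^j\mid a).$$

By (2), the array $E^P(u^j)-E^P(\sum_is^iu^i)$ has nonpositive conditional mean on every feature class. Lemma 2(3) gives (d).

**Condition (d) implies (a).** Given $(\psi,S)\in K(P)$, take $u^1=[\psi]$ and $u^2=1-\delta$, for a small rational $\delta>0$. Along $S$ we have $E^P(u^1)\to1$. Since $s^1u^1+s^2u^2\le1-\delta s^2$, condition (d) and Lemma 3 give $E^P(s^2)\to0$ along $S$.

For large $n$, if $Q(\psi)<1-2\delta$ then $E^Q(u^2)-E^Q(u^1)>1/n$, and so $s^2=1$. Thus $1-Q(\psi)\le2\delta+s^2$ at all but finitely many cases. By Lemma 3, $E^P(Q(\psi))\gtrsim1-2\delta$ along $S$. Let $\delta\to0$. □

*Proof of Corollary 4.3.* Let $a$ be a feature class of $P$. Since $P$ knows $a$, formula (3) with $\gamma=1/3$ eventually approximates $a$ within $3/r$, using only $P$'s prices on a decidable agenda. By hypothesis and Lemma 4, features of $Q$ eventually approximate those prices within $1/r$. Substituting them approximates $a$ within $6/r$, so $Q$ knows $a$. Equation (4) is now equation (2) for $Q$, and it implies trust.

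For the second assertion, run a machine that, for $n=1,2,\dots$, tabulates $P_n$ on all sentences with codes of length at most $2^n$. Let $f(n)$ be the step at which it finishes day $n$.

The market $Q'_n=Q_{f(n)}$ is a logical inductor for the deductive process $D_{f(n)}$, where $D$ is the process of $Q$. Indeed, a trader exploiting $Q'$ could place the same orders against $Q$ on the days $f(n)$, in polynomial time. Its worth would stay bounded below between those days, because the sets $D_m$ decrease.

Let $\psi$ be a decidable agenda, and let $\theta$ be a threshold agenda for $P(\psi)$. For large $n$, the day-$n$ sentences of $\theta$ and their truth values can be printed in time polynomial in $f(n)$. Apply Lemma 3 in $Q$ to the portfolios $\pm(\theta-[\theta])$, placed on the days $f(n)$. This gives $Q'(\theta)\approx[\theta]$. So $Q'$ knows $P(\psi)$, and the first assertion applies. □

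### 6.3 Random orderings

*Proof that (a) implies (b) in Theorem 4.4.* Let $\prec_N$ order $\Omega$ by first appearance from day $N$ on. Give each ordering $\prec$ the probability $\langle[\prec_N=\prec]\rangle$.

The indicator $a_n=[\omega_n\in A]$ eventually equals the feature

$$\operatorname{ramp}_{1/3}^{2/3}\Big(\sum_{o\in A}P^A_n(\text{“}\omega_n=o\text{”})\Big).$$

So $P^A$ knows it. Theorem 3.1 gives $p_A(o)=\mu([\omega=o]\mid a)$, which is the probability that $o$ comes first in $A$. □

For the converse we first build random blocks of labels. The *$A$-signal* of a word $z$ is the bit string $S_n=[z_n\in A]$. We want this signal to reveal almost nothing about the ordering.

**Lemma 5 (Hiding an ordering).** *Assume (b). Given a rational $\delta\in(0,1)$, one can compute a length $T$ for which some random word $z\in(\Omega\cup\{*\})^T$ has these properties.*

1. *Every element of $\Omega$ occurs in $z$, except on an event of probability at most $\delta$.*
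2. *Let $A\in\mathcal A$ and $o\in A$. If $u_1,\dots,u_T$ are functions of the $A$-signal with $\sum_n|u_n|\le1$, then*
$$\Big|\mathbb E\sum_nu_n\big([z_n=o]-S_np_A(o)\big)\Big|\le\delta.$$

*Proof.* Let $k=|\Omega|$ and $\kappa=\delta/(2k)$. For an ordering $\prec$, give the element of rank $j\in\{1,\dots,k\}$ the weight $\kappa^j$. Write $h_\prec(o)$ for these weights and $h_\prec(A)$ for their sum over $A$. Then $h_\prec(\Omega)\le1$, and for $o\in A$,

$$\Big|\frac{h_\prec(o)}{h_\prec(A)}-[o=\min\nolimits_\prec A]\Big|\le k\kappa=\frac\delta2.$$

Let $q_1,\dots,q_s$ be the primes occurring in the finitely many rationals $h_\prec(A)$. Put $\rho=\prod_iq_i^{-e_i}$, where the $e_i$ are independent and uniform on $\{0,\dots,R-1\}$. Multiplying $\rho$ by $h_\prec(A)$ shifts its exponent vector by a fixed amount. We can therefore compute an $R$ for which the law of each $\rho h_\prec(A)$ is within $\delta/4$ of the law of $\rho$ in total variation.

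Draw $\prec$ as in (b), and draw $\rho$ independently. Given both, draw the letters independently, choosing $o$ with probability $\rho h_\prec(o)$ and $*$ with the remaining probability. The probabilities of elements of $\Omega$ have a computable positive lower bound, so a large enough $T$ gives part 1.

Given $\prec$, $\rho$ and $S$, the probability that $z_n=o$ is $S_nh_\prec(o)/h_\prec(A)$. Put $U=\sum_nu_nS_n\in[-1,1]$. The expectation in part 2 is then within $\delta/2$ of

$$\mathbb E\big[U\cdot([o=\min\nolimits_\prec A]-p_A(o))\big].$$

Given $\prec$ and $\rho$, the signal consists of independent bits of bias $\rho h_\prec(A)$. By the choice of $R$, $\mathbb E[U\mid\prec]$ is within $\delta/2$ of a constant that does not depend on $\prec$. The other factor has mean zero and absolute value at most 1. So the displayed expectation has absolute value at most $\delta/2$. □

*Proof that (b) implies (a) in Theorem 4.4.* Divide the days into consecutive blocks $B_j$, with the lengths given by Lemma 5 for $\delta=2^{-j}$. Fix a deductive process for PA of the kind used in Fact B. Given a program index $e$, let $\phi_{n,o}$ say that program $e$ outputs $o$ on input $n$.

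We describe a procedure that computes an infinite sequence of labels for every $e$. By the recursion theorem we may take $e$ to be an index for that sequence. Then $\phi_{n,o}$ is decidable and has truth value $[\omega_n=o]$.

**The additional traders.** Enumerate the tuples $(A,o,\sigma,\varepsilon)$ with $A\in\mathcal A$, $o\in A$, $\sigma=\pm1$ and $\varepsilon\in\{1/2,1/3,\dots\}$ as $\tau=1,2,\dots$. Build $P^A$ by Fact B from all polynomial-time traders, together with the following trader for each $\tau$ whose first entry is $A$.

Trader $\tau$ is idle before block $\tau$. On the first day of block $j\ge\tau$, its allowance $\beta_j$ is 1 minus the total size of its earlier orders on sentences that are still unsettled. On day $n\in B_j$ it buys $\sigma u_n$ shares of $\phi_{n,o}$, where $S_n=[\omega_n\in A]$ and

$$u_n=\min\Big(\operatorname{ramp}_\varepsilon^{2\varepsilon}\big(\sigma(S_np_A(o)-P^A_n(\phi_{n,o}))\big),\ \beta_j-\sum_{m\in B_j,\,m<n}u_m\Big).\tag{6}$$

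Its unsettled orders always have total size at most 1. Put

$$U^\tau_j=\sum_{n\in B_j}u_n,\qquad Y^\tau_j=\sigma\sum_{n\in B_j}u_n\big([\omega_n=o]-S_np_A(o)\big).$$

Then $|Y^\tau_j|\le U^\tau_j\le1$.

**Choosing the labels.** Suppose the blocks before $J$ have been filled. For each candidate word on $B_J$, run all the markets through that block and compute the rational number

$$\Phi_J=\sum_{\tau\le J}2^{-\tau}\prod_{j=\tau}^J\Big(1-\frac{\varepsilon_\tau Y^\tau_j}2\Big)+\#\{j\le J:B_j\text{ omits an element of }\Omega\}.$$

Choose the first word that minimizes $\Phi_J$. This computation halts for every $e$.

The run of $P^A$ depends on the candidate only through its $A$-signal. For the random word of Lemma 5 we therefore have $|\mathbb EY^\tau_J|\le2^{-J}$. A minimum is at most an average, so, with $\Phi_0=0$,

$$\Phi_J\le(1+2^{-J})(\Phi_{J-1}+2^{-J})+2^{-J}.$$

Thus $\Phi_J$ is bounded. Only finitely many blocks omit an element of $\Omega$, so $\omega$ is a labeling. Each $P^A$ is computable, and is a logical inductor by Fact B.

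**The resulting prices.** Fix $\tau$. Its product in $\Phi_J$ is bounded in $J$. Take logarithms, and use $\log(1-x)\ge-x-x^2$ and $(Y^\tau_j)^2\le U^\tau_j$. For some constant $C$ this gives

$$\sum_{j\le J}Y^\tau_j\ge-\frac\varepsilon2\sum_{j\le J}U^\tau_j-C.$$

Whenever $u_n>0$, we have $\sigma(S_np_A(o)-P^A_n(\phi_{n,o}))\ge\varepsilon$. Valued at the truth, the trader's worth after block $J$ is therefore at least

$$\sum_{j\le J}(Y^\tau_j+\varepsilon U^\tau_j)\ge\frac\varepsilon2\sum_{j\le J}U^\tau_j-C.$$

Settled sentences take their true values. So on any day $n$ of the next block, and in any world of $D_n$, the worth differs from this true worth by at most 2.

The worth is thus bounded below. By Fact B it is bounded above, which forces $\sum_nu_n<\infty$. Every traded sentence is eventually settled, so $\beta_j\to1$. The second argument of the minimum in (6) then tends to 1, while $u_n\to0$. Hence the first argument tends to 0, and eventually

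$$\sigma\big(S_np_A(o)-P^A_n(\phi_{n,o})\big)<2\varepsilon.$$

This holds for both signs and arbitrarily small $\varepsilon$, so $P^A$ responds to $A$ with $p_A$. □

*Proof of Corollary 4.5.* By Theorem 3.1, the first $A$-day from day $N$ on lies in $B$ with probability at least $p$ under our mean. Likewise, the first $B$-day lies in $A$ with probability at least $p$. When both events hold, these two days coincide. Therefore

$$\alpha-\beta\le\mu([\phi]\mid A)-\mu([\phi]\mid B)\le2(1-p).$$

For equality, take $\Omega=\{1,2,3,4\}$ and the events $A=\{1,3,4\}$ and $B=\{2,3,4\}$. Let the ordering begin with $1,4$ with probability $1-p$, with $2,3$ with probability $1-p$, and with $3$ otherwise. Apply Theorem 4.4, identify each event with its set of days, and let $\phi_n$ say that $\omega_n\in\{1,3\}$.

By Lemma 3, on its own days each inductor's price for the other's event tends to $p$. The prices of $\phi_n$ tend to $1$ for $P^A$ and to $2p-1$ for $P^B$. □

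## 7 Discussion

Garrabrant et al. showed that inexploitable beliefs about logic exist. We have shown how far they are unique. Up to vanishing error on agendas, an inductor is fixed by its knowledge and its limit, and on decidable agendas by its knowledge alone. Within that scope, the probability of a computational claim is a function of what the reasoner has managed to work out. A common prior, which Bayesian theory must assume, follows from a criterion that mentions only one reasoner.

The same structure explains self-trust. An inductor's confidence in its future self does not depend on sharing an algorithm or axioms with it. On decidable questions it extends that confidence to any inductor that knows its prices, whether or not it can predict that inductor in return.

These results have limits. They give no convergence rates, and they say nothing about any single day. The mean comes from the Hahn–Banach theorem, and we do not claim that it is computable or unique. For undecidable claims, such as a claim that some successor will never fail, Theorem 4.2 gives trust only to the extent that the two limits agree.

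Several questions remain. We have not described which sets occur as $K(P)$, or shown that the constant $1/2$ in Theorem 4.1 is optimal. Theorem 4.4 treats one event per inductor. An inductor that recognizes several events can also learn from the order in which they occur, and we do not know the complete laws for that setting.
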